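# Why Does Tempered Self-Training Lower Entropy?

Claude

*Autonomous unpublished manuscript*

## The Rényi Direction from a Single Cross-Entropy

**Abstract.** Goyal and Yadav showed that, when a model is trained by negative log-likelihood on its own power-tempered samples, the population gradient is a positive multiple of the gradient of its Rényi entropy. Their proof differentiates two integrals and compares the results. We give a proof in which neither gradient is computed. A weighted difference of the training loss and the entropy is a cross-entropy, and this cross-entropy is smallest at the base model.

The argument uses no score function and no differentiation under the integral sign, so it proves the full theorem under a strictly weaker hypothesis. It also shows that entropy descent persists for training steps of any size, provided they lower the population loss.

## 1 Introduction

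Negative extrapolation [1] fine-tunes a base model $\theta_r$ on its own samples, reaches $\theta_s$, and returns

$$
\theta_{\rm rev}(w)=\theta_r-w(\theta_s-\theta_r),\qquad w>0 .
$$

The main theorem of Goyal and Yadav [2, Theorem 1] identifies the direction of this move when the sampler raises the model density to a power $\alpha>1$. Under negative log-likelihood (NLL) training, the synthetic gradient is $(\alpha-1)/\alpha$ times the Rényi-entropy gradient.

Their proof, the only earlier one we know, is already short. It introduces the score $\nabla_\theta\log p_\theta$, passes a derivative through each of two integrals, and finds the same score average in both answers. We remove all three steps. The idea is to temper every model in the family rather than the base model alone. The theorem then says that a distribution is the best predictor of its own samples.

**Contributions.**

1. **A proof without gradient calculations.** The identity follows from $\log u\le u-1$ and the vanishing of a gradient at a minimum (Theorem 1).
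2. **A weaker hypothesis.** Only the two functions in the identity must be differentiable. This covers families for which both score formulas of [2] are false (Appendix A).
3. **Finite steps and sampler compensation.** The same identity gives the exact entropy change after any amount of training. It also orders model correction and sample improvement without a representability assumption (Corollaries 2 and 3).

The tools are classical. The inequality is a form of the variational principle for Rényi entropy [3], and its use to match gradients is borrowed from the theory of the EM algorithm [4, 5].

## 2 The self-training gradient

Let $\{p_\theta:\theta\in\Theta\}$ be probability densities with respect to a common measure, with $\Theta\subseteq\mathbb R^m$ open. Fix $\theta_r\in\Theta$ and $\alpha>1$. Wherever $\int p_\theta^\alpha<\infty$, define the Rényi entropy and the tempered density by

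$$
H(\theta):=H_\alpha(p_\theta)=\frac1{1-\alpha}\log\int p_\theta^\alpha,
\qquad
q_\theta:=\frac{p_\theta^\alpha}{\int p_\theta^\alpha}=p_\theta^\alpha\,e^{(\alpha-1)H(\theta)}.
\tag{1}
$$

The synthetic law is $q:=q_{\theta_r}$. It stays frozen during training, so the population loss is

$$
R_{\rm syn}(\theta):=\mathbb E_q[-\log p_\theta].
$$

As in [2], a short training step has the form $\theta_s-\theta_r=-\eta Pr_s+O(\eta^2)$, where $r_s:=\nabla R_{\rm syn}(\theta_r)$ and $P$ is positive definite.

### 2.1 A Gaussian illustration

Take $p_t=\mathcal N(0,e^{2t})$ with base point $t=0$, so that $q=\mathcal N(0,1/\alpha)$. Up to additive constants, $R_{\rm syn}(t)=t+e^{-2t}/(2\alpha)$ and $H(t)=t$. Neither function is stationary at $0$, but

$$
\alpha R_{\rm syn}(t)-(\alpha-1)H(t)=t+\tfrac12e^{-2t}+\text{const}
$$

has its global minimum there. The same is true in every family.

### 2.2 Power tempering and a single cross-entropy

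**Theorem 1 (Rényi direction; cf. [2, Theorem 1]).** *Suppose $R_{\rm syn}$ and $H$ are finite near $\theta_r$ and differentiable at $\theta_r$. Then*

$$
\boxed{\;\nabla R_{\rm syn}(\theta_r)=\frac{\alpha-1}{\alpha}\,\nabla H(\theta_r).\;}
$$

*In particular, self-training descends the Rényi entropy and negative extrapolation ascends it.*

**Proof.** By (1),

$$
\alpha R_{\rm syn}(\theta)-(\alpha-1)H(\theta)=\mathbb E_q[-\log q_\theta].
\tag{2}
$$

The right side is smallest at $\theta_r$, because $\mathbb E_q\log(q_\theta/q)\le\mathbb E_q[q_\theta/q]-1\le0$. Hence the gradient of the left side vanishes at $\theta_r$. ∎

Descent and ascent are meant to first order, as in [2]. Substituting the identity into the training step gives, for fixed $w$,

$$
H(\theta_{\rm rev}(w))-H(\theta_r)
=w\eta\,\frac{\alpha-1}{\alpha}\,\bigl\langle\nabla H(\theta_r),P\nabla H(\theta_r)\bigr\rangle+o(\eta).
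$$

Here $w=-1$ is self-training and $w>0$ is reversal.

**Relation to the original proof.** The hypothesis in [2] is that $\int q\log p_\theta$ and $\int p_\theta^\alpha$ may be differentiated under the integral sign. This includes their differentiability, so Theorem 1 contains the original statement. The two arguments compare as follows.

| | Proof in [2] | Proof above |
|---|---|---|
| Derivative of $p_\theta(x)$ in $\theta$ | required | not used |
| Interchanges of derivative and integral | two | none |
| Gradients evaluated | two | none |
| Inequalities used | none | $\log u\le u-1$ |
| Origin of the factor $(\alpha-1)/\alpha$ | chain rule | the two exponents in (1) |

**Remark.** The densities need not be positive or share a support. The ratio $q_\theta/q$ is evaluated only on $\{q>0\}$, and $\mathbb E_q[q_\theta/q]=\int_{\{q>0\}}q_\theta\le1$. Both cross-entropies being compared are finite by (2).

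## 3 Finite steps and sampler compensation

The proof compares values of functions, so it also gives information away from the base point.

**Corollary 2 (Entropy descent at any step size).** *If $R_{\rm syn}$ and $H$ are finite at $\theta$ and $\theta_r$, then*

$$
(\alpha-1)\bigl[H(\theta)-H(\theta_r)\bigr]
=\alpha\bigl[R_{\rm syn}(\theta)-R_{\rm syn}(\theta_r)\bigr]-\mathrm{KL}(q\,\|\,q_\theta).
$$

*Thus any optimizer that lowers $R_{\rm syn}$ by $\varepsilon$ lowers the entropy by at least $\alpha\varepsilon/(\alpha-1)$.*

**Proof.** Subtract (2) at $\theta_r$ from (2) at $\theta$. The right side becomes $\mathbb E_q\log(q/q_\theta)=\mathrm{KL}(q\|q_\theta)\ge0$. ∎

Next let $p_\star$ be the data distribution. Write $R_{\rm data}(\theta)=\mathbb E_{p_\star}[-\log p_\theta]$ for the risk of the model and $J(\theta)=\mathbb E_{p_\star}[-\log q_\theta]$ for the risk of its tempered output.

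**Corollary 3 (Correction implies sample improvement).** *In the setting of Theorem 1, suppose $R_{\rm data}$ is differentiable at $\theta_r$, with gradient $r_d$. Then $\nabla J(\theta_r)=\alpha(r_d-r_s)$. Along the reversal direction $Pr_s$,*

$$
\boxed{
\begin{aligned}
R_{\rm data}\text{ has negative slope}&\iff\langle r_d,Pr_s\rangle<0,\\
J\text{ has negative slope}&\iff\langle r_d,Pr_s\rangle<\langle r_s,Pr_s\rangle .
\end{aligned}}
$$

**Proof.** By (1), $J=\alpha R_{\rm data}-(\alpha-1)H$. Theorem 1 gives $(\alpha-1)\nabla H(\theta_r)=\alpha r_s$. Now take inner products with $Pr_s$. ∎

The first condition implies the second, since $P$ is positive definite. Sampler compensation, in which the output improves while the model deteriorates, occurs to first order exactly when $0<\langle r_d,Pr_s\rangle<\langle r_s,Pr_s\rangle$.

The corresponding ordering in [2, Proposition 8] assumes that $q-p_{\theta_r}$ is tangent to the model family and that training moves along it. Neither assumption is needed here.

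## 4 Limitations and future work

The proof uses an interior minimum. This suits negative extrapolation, which moves to both sides of $\theta_r$. For one-sided derivatives at a boundary point, the argument gives only an inequality.

Corollary 2 does not guarantee entropy ascent for large reversal weights. For a Bernoulli model with logit $\theta_r\ne0$, exact refitting gives $\theta_s=\alpha\theta_r$. Reversal then lowers the entropy once $w>2/(\alpha-1)$, because $|\theta_{\rm rev}(w)|>|\theta_r|$.

All three results concern population NLL and exact global tempering. We leave open whether score-matching losses admit an analogue of (2).

## 5 Relation to prior work

The gradient identity, its interpretation for self-training, and the distinction between correction and compensation are due to Goyal and Yadav [2].

The closest antecedent of our proof is the variational formula

$$
H_\alpha(p)=\min_{g}\Bigl\{\tfrac{\alpha}{\alpha-1}\mathrm{KL}(g\|p)+H_1(g)\Bigr\},\qquad \alpha>1,
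$$

where $H_1$ is Shannon entropy and the minimizer is $g\propto p^\alpha$. Shayevitz [3, Theorem 1 and Section IV-A] proves it for finite alphabets and notes earlier versions for $\alpha<1$. The inequality in our proof is the instance $p=p_\theta$, $g=q$, obtained directly by the usual one-line proof of Gibbs' inequality. Rioul [6, Section VI] gives a related Gibbs-type inequality for tempered, or *escort*, densities.

That a surrogate touching an objective from one side shares its gradient is standard for the EM algorithm [4, 5]. Corollary 2 is the counterpart of EM monotonicity. Our contribution is to apply these ideas to tempered self-training through (2).

The only other result labelled a theorem in [2] concerns sample covariance matrices and is independent of the entropy identity. For completeness, Appendix B proves it by elementary classical methods, for which we claim no novelty.

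## 6 Conclusion

The synthetic loss exceeds $(\alpha-1)/\alpha$ times the Rényi entropy by a constant plus $\mathrm{KL}(q\|q_\theta)/\alpha$. This divergence is nonnegative and vanishes at the base model. That fact accounts for the gradient identity, its constant, and entropy descent beyond the first step.

### AI use statement

This note was written by an AI system. Its proofs have not been machine-verified.

## Appendix A. The hypothesis is strictly weaker

Work on $(0,1)$ with Lebesgue measure. For $|\theta|<1/4$, put

$$
s=\operatorname{sgn}(\theta)\sqrt{|\theta|},\qquad
h_\theta=\theta-s\,\mathbf 1_{(0,|s|)},\qquad
p_\theta=1+h_\theta .
$$

Then $|h_\theta|<1/2$, $\int h_\theta=0$, and $\int h_\theta^2\le|\theta|^{3/2}$. Take $\theta_r=0$, so that $q\equiv1$.

For $|h|\le1/2$ we have $\log(1+h)=h+O(h^2)$ and $(1+h)^\alpha=1+\alpha h+O(h^2)$. Hence $R_{\rm syn}(\theta)$ and $H(\theta)$ are both $O(|\theta|^{3/2})$. They are differentiable at $0$ with derivative $0$, and Theorem 1 applies.

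However, for each fixed $x$ we have $p_\theta(x)=1+\theta$ whenever $|\theta|<x^2$. The score at $\theta=0$ therefore equals $1$ everywhere. Differentiating under the integral sign would give $R_{\rm syn}'(0)=-1$ and $H'(0)=\alpha/(1-\alpha)$, and both values are wrong.

## Appendix B. High-dimensional sample covariance

Let $S_n=n^{-1}\sum_{i=1}^nX_iX_i^\top$ in dimension $d=d(n)$, with $d/n\to\gamma\in(0,1)$. Let $\mu_\gamma$ be the Marchenko–Pastur law, which has density

$$
\frac{\sqrt{4\gamma-(\lambda-1-\gamma)^2}}{2\pi\gamma\lambda}
\qquad\text{on }|\lambda-1-\gamma|\le2\sqrt\gamma .
$$

**Proposition 4 (cf. [2, Theorem 6]).** *Assume one of the following.*

*(a) As in [2], $d^{-1}\operatorname{tr}S_n^{-1}$ and $d^{-1}\log\det S_n$ converge almost surely to $\int\lambda^{-1}\,\mathrm d\mu_\gamma$ and $\int\log\lambda\,\mathrm d\mu_\gamma$, respectively.*

*(b) The $X_i$ are independent $\mathcal N(0,I_d)$ vectors.*

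*Then, almost surely,*

$$
\frac1d\operatorname{tr}S_n^{-1}\to\frac1{1-\gamma}>1,
\qquad
\frac1d\log\det S_n\to\frac{1-\gamma}{\gamma}\log\frac1{1-\gamma}-1<0 .
$$

*In particular, the correction criteria $\operatorname{tr}S_n^{-1}>d$ and $\det S_n<1$ hold for all large $n$.*

**Proof under (a).** Put $\rho=\sqrt\gamma$ and substitute $\lambda=|1-\rho e^{it}|^2$ for $t\in[0,\pi]$. Then $\mathrm d\mu_\gamma=\frac2\pi\lambda^{-1}\sin^2t\,\mathrm dt$. The geometric and logarithmic series give the uniformly convergent expansions

$$
\frac{\sin t}{\lambda}=\sum_{k\ge1}\rho^{k-1}\sin kt,
\qquad
\sin t\,\log\lambda=-\sum_{k\ge1}\frac{\rho^k}{k}\bigl[\sin(k+1)t-\sin(k-1)t\bigr].
$$

The functions $\sin kt$, $k\ge1$, are orthonormal for $\frac2\pi\mathrm dt$. Pairing the first series with itself gives

$$
\int\lambda^{-1}\,\mathrm d\mu_\gamma=\sum_{k\ge1}\gamma^{k-1}=\frac1{1-\gamma}.
$$

Pairing it with the second gives

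$$
\int\log\lambda\,\mathrm d\mu_\gamma
=-\sum_{k\ge1}\gamma^k\Bigl(\frac1k-\frac1{k+1}\Bigr)
=\frac{1-\gamma}{\gamma}\log\frac1{1-\gamma}-1,
$$

and the series shows that this value is negative. ∎

**Proof under (b).** This case needs no information about eigenvalues. The matrix $W=nS_n$ is the Gram matrix of $d$ independent standard Gaussian vectors $Y_1,\dots,Y_d\in\mathbb R^n$. Take $n$ large enough that $d<n$.

Let $A_j$ be the squared distance from $Y_j$ to the span of the earlier vectors, and let $B_j$ be its squared distance to the span of all the others. Gram–Schmidt and Cramer's rule give

$$
\det W=\prod_jA_j,\qquad (W^{-1})_{jj}=1/B_j .
$$

These identities underlie Bartlett's decomposition (see [7]) and the negative second moment identity [8, Lemma A.4]. Conditioning on the spanning vectors shows that $A_j\sim\chi^2_{n-j+1}$ and $B_j\sim\chi^2_{n-d+1}$.

For $0<\varepsilon<1$, the Chernoff bound states that $\Pr(|\chi^2_k/k-1|\ge\varepsilon)\le2e^{-k\varepsilon^2/8}$ [9, Chapter 2]. So the probability that some $A_j$ or $B_j$ has relative deviation at least $\varepsilon$ from its mean is at most $4d\,e^{-(n-d)\varepsilon^2/8}$. This is summable in $n$.

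By Borel–Cantelli, almost surely each of the $2d$ variables equals $1+o(1)$ times its mean, uniformly in $j$. Therefore

$$
\frac1d\operatorname{tr}S_n^{-1}=(1+o(1))\frac{n}{n-d+1}\to\frac1{1-\gamma},
$$

$$
\frac1d\log\det S_n=\frac1d\sum_{j=0}^{d-1}\log\Bigl(1-\frac jn\Bigr)+o(1)\to\frac1\gamma\int_0^\gamma\log(1-x)\,\mathrm dx .
$$

The last expression is negative and equals the stated constant. ∎

## References

[1] S. Alemohammad, Z. Wang, and R. G. Baraniuk. Neon: Negative extrapolation from self-training improves image generation. Preprint, 2025.

[2] K. Goyal and S. Yadav. When should self-training be reversed? Geometry, entropy, and sampler compensation in generative models. arXiv:2611.41683, 2026.

[3] O. Shayevitz. A note on a characterization of Rényi measures and its relation to composite hypothesis testing. arXiv:1012.4401, 2010.

[4] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc. B* 39 (1977), 1–38.

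[5] K. Lange. A gradient algorithm locally equivalent to the EM algorithm. *J. R. Statist. Soc. B* 57 (1995), 425–437.

[6] O. Rioul. Rényi entropy power and normal transport. arXiv:1902.06120, 2019.

[7] A. Rouault. Asymptotic behavior of random determinants in the Laguerre, Gram and Jacobi ensembles. arXiv:math/0607767, 2006.

[8] T. Tao and V. Vu, with an appendix by M. Krishnapur. Random matrices: Universality of ESDs and the circular law. *Ann. Probab.* 38 (2010), 2023–2065.

[9] M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint.* Cambridge University Press, 2019.
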